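# An Operational Limit to Monitorability: Persistently Informative Monitors for Context-Free Properties

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monitor is persistently informative if it can always still reach a verdict. Aceto et al. identify this guarantee with Pnueli–Zaks monitorability and place it in a hierarchy. They assume maximal monitors, which they construct for regular properties. We determine how much of this picture survives for context-free properties, whose maximal monitors can be uncomputable.

Every context-free safety property, and even every multiple context-free one, has a sound, violation-complete and persistently informative monitor that runs in polynomial time. No algorithm can synthesise such a monitor from the grammar, and for indexed grammars it need not exist.

Beyond safety, the identification fails. We construct a one-counter property that is Pnueli–Zaks monitorable, and is co-safety over infinite traces, but has no sound persistently informative monitor in $\Sigma^1_2$. This is optimal, since $\Pi^1_2$ monitors suffice for all Pnueli–Zaks monitorable context-free properties.

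## 1 Introduction

A definition of monitorability is useful to the extent that it promises a monitor. Aceto, Achilleos, Francalanza, Ingólfsdóttir and Lehtinen [1, 2] make these promises explicit by arranging properties according to the guarantees of their sound monitors. In their hierarchy, safety and co-safety correspond to *partially complete* monitors. The existential reading ∃PZ of Pnueli and Zaks's definition [16] corresponds to *informative* monitors, which give a verdict on some trace. The more common universal reading ∀PZ corresponds to *persistently informative* monitors, which give a verdict on some extension of every finite trace.

These results assume a *maximal* monitoring system, one that can report every verdict that a finite trace justifies. The assumption is discharged in [1] for regular properties. That paper closes by proposing an extension to richer specifications, such as the context-free properties of [4]. There, maximality is no longer available.

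**Example 1.** Fix a machine with an undecidable halting problem, and write its halting computations as words over $\{a,b\}$ that start with the input $a^nb$. Consider the safety property *"the trace does not begin with a halting computation followed by $\sharp$"*. It is context-free. The trace $a^nb$ guarantees satisfaction exactly when the machine diverges on $n$, so no algorithm implements the maximal monitor. Yet a persistently informative monitor is easy to write: wait for the first $\sharp$ and inspect what came before it.

The usual undecidability results therefore say little about persistent informativeness. A monitor may ignore every verdict that it finds difficult, provided that an easier one always lies ahead. The question is whether easier verdicts must exist.

*Contributions.* We show that they must exist for context-free safety properties, and that they need not exist for context-free ∀PZ properties. With polynomial-time monitors, the inclusions between the operational levels of [1] remain valid for context-free properties. So do the correspondences with the classical definitions, with exactly one exception. Table 1 shows the size of that exception.

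| Guarantee, besides soundness | Context-free properties | Monitors |
|---|---|---|
| Informative | ∃PZ | finite-state suffices |
| Persistently informative | ∀PZ | $\Pi^1_2$ suffices, $\Sigma^1_2$ does not |
| Partially complete and persistently informative | safety or co-safety | polynomial time suffices |

**Table 1.** The hierarchy for context-free properties of finite and infinite traces.

The class $\Sigma^1_2$ contains every arithmetical and every hyperarithmetical set. The lower bound thus persists even if monitors may query the halting problem. Our main results are the following.

1. Every safety property whose prefixes form a multiple context-free language has a sound, violation-complete and persistently informative polynomial-time monitor (Theorems 1 and 2). The result cannot be made effective, and it fails for indexed languages (Proposition 1).
2. There is a ∀PZ one-counter property over three actions for which every sound $\Sigma^1_2$ monitor is silent on all extensions of $a^nb$, for all but finitely many $n$ (Theorems 3 and 4).
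3. We determine how far away the nearest verdict can be, both for context-free safety properties and for context-free ∀PZ properties (Theorem 5).

The two longer proofs are given in Appendices A and B.

## 2 Preliminaries

*Traces.* Let $\mathrm{Act}$ be a finite nonempty set of actions. All our counterexamples use $\mathrm{Act}=\{a,b,\sharp\}$. The *finfinite* traces are $\mathrm{Act}^\infty=\mathrm{Act}^*\cup\mathrm{Act}^\omega$. We write $\mathrm{Pref}(X)$ for the set of finite prefixes of members of $X$. A set $X\subseteq \mathrm{Act}^*$ is *extension-closed* if $X\mathrm{Act}^*\subseteq X$.

*Properties.* A property is a set $P\subseteq\mathrm{Act}^\infty$. A finite trace $s$ is *good* if $s\mathrm{Act}^\infty\subseteq P$, and *bad* if $s\notin\mathrm{Pref}(P)$. In the terminology of [1], it determines $P$ positively or negatively. The property is

- *safety* if every trace outside $P$ has a bad prefix;
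- *co-safety* if every trace in $P$ has a good prefix;
- *∃PZ* if some finite trace is good or bad;
- *∀PZ* if every finite trace has a good or a bad extension.

The same definitions apply *over infinite traces*, with $\mathrm{Act}^\omega$ in place of $\mathrm{Act}^\infty$. Properties are finfinite unless we say otherwise.

For a prefix-closed $L\subseteq\mathrm{Act}^*$, let $\mathrm{safe}(L)$ consist of the traces whose finite prefixes all lie in $L$. These sets are exactly the finfinite safety properties.

*Monitors.* The verdicts of [1] are irrevocable and depend on finite prefixes. We can therefore identify a monitor with a pair $(A,R)$ of extension-closed sets, the finite traces that it accepts and rejects. The monitor is

- *sound* for $P$ if all members of $A$ are good and all members of $R$ are bad;
- *maximal* if $A$ and $R$ are exactly the good and the bad traces;
- *violation-complete* if every trace outside $P$ has a prefix in $R$;
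- *satisfaction-complete* if every trace in $P$ has a prefix in $A$;
- *informative* if $A\cup R\ne\emptyset$;
- *persistently informative* if every finite trace has an extension in $A\cup R$.

It is *partially complete* if it is violation- or satisfaction-complete. We call it polynomial-time, computably enumerable (c.e.), $\Sigma^1_2$ or $\Pi^1_2$ when both $A$ and $R$ are. Time is measured in the length of the trace, for a fixed property.

*Automata.* A property is *context-free* if its finite part is a context-free language and its infinite part is accepted by a nondeterministic Büchi pushdown automaton. It is *one-counter* if both parts are accepted by nondeterministic automata with one counter and zero tests, again with Büchi acceptance for the infinite part.

If $P$ is context-free, then so is $\mathrm{Pref}(P)$, because the infinite part of $P$ is a finite union of sets $UV^\omega$ with $U,V$ context-free [7]. Conversely, $\mathrm{safe}(L)$ is a context-free property whenever $L$ is prefix-closed and context-free [5].

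*Computations.* A register machine [14] has finitely many numbered locations and registers. An instruction either increments a register, or tests a register for zero and decrements it if it is positive. The next location depends on the outcome of the test. We code a configuration with location $\ell$ and register values $x_1,\dots,x_r$ as
$$a^\ell b\,a^{x_1}b\cdots a^{x_r}b.$$

For a deterministic machine, we code a halting computation on input $n$ as $a^nb$ followed by the codes of its configurations. Let $V$ be the set of these words, and let $V_n$ be the subset for input $n$. The language $\{a,b\}^*\setminus V$ is context-free, by the classical argument of [12]: an automaton guesses either a local error or two blocks of $a$'s with incompatible lengths.

*The analytical hierarchy.* A relation is $\Pi^1_1$ if it has a definition $\forall\beta\,\varphi$, where $\beta$ ranges over $\{0,1\}^\omega$ and $\varphi$ is arithmetical. It is $\Sigma^1_2$ if it has a definition $\exists\alpha\forall\beta\,\varphi$, and $\Pi^1_2$ if its complement does. We identify finite traces with numbers and use three standard facts [15, Chs. 3 and 4].

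- **(F1)** The class $\Sigma^1_2$ is closed under conjunction, disjunction, number quantifiers and computable substitutions. There is a $\Sigma^1_2$ set $U\subseteq\mathbb N^3$ whose sections $U_e$ are all the $\Sigma^1_2$ subsets of $\mathbb N^2$.
- **(F2)** (Novikov–Kondô–Addison.) Every $\Pi^1_1$ subset of $\mathbb N\times\{0,1\}^\omega$ contains the $\Pi^1_1$ graph of a partial function with the same domain. The same holds for $\Sigma^1_2$ subsets of $\mathbb N^2\times\mathbb N$, with a $\Sigma^1_2$ graph.
- **(F3)** (Kleene.) For every $\Pi^1_1$ set $S\subseteq\mathbb N\times\{0,1\}^\omega$, one algorithm decides, given any $s$ and any oracle $\alpha$, a linear order $\sqsubset_{s,\alpha}$ on $\mathbb N$ that is a well-order exactly when $(s,\alpha)\in S$.

By adding a top element and renumbering, we may assume in (F3) that $0$ is the greatest element.

## 3 A Hierarchy without Maximal Monitors

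To show that safety properties have persistently informative monitors, [1, Thm. 1] argues that a trace without bad extensions is good, so the maximal monitor accepts it. Example 1 shows that such traces may be impossible to recognise. We replace this step by showing that each of them has a recognisably good *extension*. The argument works for a larger class of grammars.

**Definition 1 (Multiple context-free grammars [19]).** Each nonterminal $X$ has a dimension $d_X\ge1$ and derives $d_X$-tuples of words. The start symbol has dimension 1. There are finitely many rules
$$X(t_1,\dots,t_{d_X})\leftarrow Y_1(\bar x_1),\dots,Y_k(\bar x_k)\qquad(k\ge0),$$
where the $\bar x_i$ are disjoint tuples of distinct variables and the $t_j$ are words over actions and these variables. Each variable occurs exactly once in $t_1\cdots t_{d_X}$, and the variables of each $\bar x_i$ occur there in order. A derivation is a finite tree of rules, and its *yield* is computed bottom-up by substitution. The *dimension* of the grammar is the largest $d_X$.

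The conditions on variables are a standard normal form [13, 19]. Dimension 1 gives the context-free languages. For each $d$, the languages of dimension at most $d$ are closed under rational transductions and are decidable in polynomial time [19].

**Theorem 1.** *Let $L$ be a prefix-closed multiple context-free language of dimension at most $d$. There is an extension-closed multiple context-free language $A\subseteq L$ of dimension at most $d$ such that every $s$ with $s\mathrm{Act}^*\subseteq L$ has an extension in $A$.*

The proof is in Appendix A. The traces $s$ with $s\mathrm{Act}^*\subseteq L$ are hard to recognise because many derivations may cooperate to cover the continuations of $s$. We show that, after a suitable extension, varying a single piece of a single derivation already covers all continuations. Pieces come in finitely many types, so finitely many witnesses can be built into the grammar.

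**Theorem 2 (Safety).** *Let $P$ be a safety property, over finfinite or over infinite traces, such that $\mathrm{Pref}(P)$ is multiple context-free. Then $P$ has a sound, violation-complete and persistently informative polynomial-time monitor.*

*Proof.* Let $L=\mathrm{Pref}(P)$, take $A$ from Theorem 1, and let $R=\mathrm{Act}^*\setminus L$. Both sets are decidable in polynomial time. The set $R$ consists of all bad traces, so rejection is sound and violation-complete.

If $s\in A$, then $s\mathrm{Act}^*\subseteq L$. No extension of $s$ then has a bad prefix, so $s$ is good by safety.

Finally, every finite trace $s$ either has an extension in $R$ or satisfies $s\mathrm{Act}^*\subseteq L$. In the second case it has an extension in $A$. ∎

**Corollary 1 (Context-Free Hierarchy).** *Let $P$ be a context-free finfinite property, and consider only sound polynomial-time monitors.*

1. *$P$ has a violation-complete monitor iff it is safety, and a satisfaction-complete monitor iff it is co-safety.*
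2. *In either case, the monitor can also be made persistently informative.*
3. *$P$ has an informative monitor iff it is ∃PZ, and a finite-state monitor then suffices.*

*Proof.* The implications from monitors to properties follow from soundness. Theorem 2 handles safety.

If $P$ is co-safety, its good traces are $P\cap\mathrm{Act}^*$ and its bad traces are $\mathrm{Act}^*\setminus\mathrm{Pref}(P)$. The maximal monitor is therefore polynomial-time and satisfaction-complete. It is persistently informative, because a trace that is not bad extends to a member of $P$, and that member has a good prefix.

For item 3, fix one good or bad trace and give the corresponding verdict on its extensions. ∎

*Remark 1.* Properties with sound, persistently informative polynomial-time monitors form a Boolean algebra: use $(R,A)$ for complement and $(A_1\cap A_2,R_1\cup R_2)$ for intersection. All Boolean combinations of the properties in Theorem 2 therefore have such monitors.

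*The limits of Theorem 2.* The witnesses in Theorem 1 are chosen non-constructively, and the proof uses the fact that rules duplicate nothing. The next proposition shows that non-constructiveness is unavoidable. It also shows that the theorem fails for indexed grammars [3], which can duplicate a stack.

**Proposition 1.**

1. *No algorithm, given a context-free grammar for a prefix-closed language $L$, produces a c.e. monitor that is sound and informative for $\mathrm{safe}(L)$.*
2. *There is a prefix-closed indexed language $L$ such that $\mathrm{safe}(L)$ has a sound, violation-complete polynomial-time monitor, but no sound, persistently informative c.e. monitor.*

*Proof.* Take $V$ for a machine whose halting problem is undecidable. A word over $\{a,b\}$ lies outside $V_n$ iff it lies outside $V$ or does not begin with $a^nb$.

(1) Let $L_n$ consist of the finite traces with no factor in $\sharp V_n\sharp$. A context-free grammar for $L_n$ is computable from $n$. If $V_n=\emptyset$, no trace is bad. Otherwise no trace is good. The first verdict enumerated by a sound informative monitor thus decides whether the machine halts on $n$.

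(2) Let $L$ consist of $\bigcup_n a^nb\,L_n$ and the finite traces with no prefix in $a^*b$. An indexed grammar pushes $n$ indices while producing $a^nb$, and passes a copy of its stack to every block between two $\sharp$'s. It generates that block either as a word outside $V$ or, by popping the stack, as a word that does not begin with $a^nb$. Hence $L$ is indexed. It is also decidable in polynomial time, which gives the violation-complete monitor $(\emptyset,\mathrm{Act}^*\setminus L)$.

Given a sound, persistently informative c.e. monitor, enumerate its verdicts until one concerns an extension of $a^nb$. As in (1), that verdict decides whether the machine halts on $n$. ∎

For indexed properties and computable monitors, then, the levels of the hierarchy are no longer nested.

## 4 Pnueli and Zaks beyond Regular Properties

We now turn to the equality between ∀PZ and persistently informative monitorability [1, Thm. 7]. Example 1 has easy verdicts because an error in the computation settles the property for good. A counterexample has to let the computation start again after an error. It must also stop doing so at some point, or it will not be ∀PZ.

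The next theorem gives complete control over the traces after which a fresh start is possible. In this section $\mathrm{Act}=\{a,b,\sharp\}$.

**Theorem 3 (Realisation).** *For every $\Sigma^1_2$ set $T\subseteq\mathrm{Act}^*$ there are traces $t_s\in\{a,b\}^\omega$, one for each $s\in T$, such that*
$$P_T=\mathrm{Act}^\infty\setminus\{\,s\,\sharp\,t_s\mid s\in T\,\}$$
*is a one-counter property.*

The proof is in Appendix B. The trace $t_s$ is an infinite certificate that $s\in T$, and the automaton accepts by finding a flaw in the certificate that follows the last $\sharp$. Each $s\in T$ has exactly one certificate, which is what yields co-safety below.

**Definition 2.** A function $g:\mathbb N\to\mathbb N$ is *lower-$\Sigma^1_2$* if $\{(n,k)\mid k<g(n)\}$ is $\Sigma^1_2$. For such a function, let
$$T_g=\{a^nb\,u\mid n\in\mathbb N,\ u\in\mathrm{Act}^*,\ |u|<g(n)\}\qquad\text{and}\qquad Q_g=P_{T_g}\setminus\{a^\omega\}.$$

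**Lemma 1.** *The property $Q_g$ is one-counter and ∀PZ, and has no bad traces. The least length of a word $u$ for which $a^nb\,u$ is good is $g(n)$. Over infinite traces, $Q_g\cap\mathrm{Act}^\omega$ is a co-safety property with the same good and bad traces.*

*Proof.* The set $T_g$ is $\Sigma^1_2$, so Theorem 3 applies. Removing $a^\omega$ needs only finite control.

The violating traces are all infinite, and there are countably many of them. Hence good traces are the same in both domains, and every finite trace has a satisfying infinite extension. In particular, no trace is bad.

A satisfying infinite trace begins with some $a^n\sharp$ or $a^nb$. No violating trace extends $a^n\sharp$, and only finitely many extend $a^nb$. A sufficiently long prefix of the satisfying trace is therefore good. This proves co-safety and, with the previous paragraph, ∀PZ.

If $|u|<g(n)$, then $a^nb\,u\in T_g$, so this trace has a violating extension. Every violating extension of $a^nb$ has a $\sharp$ among the next $g(n)$ actions, so $a^nb\,a^{g(n)}$ is good. ∎

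We choose $g$ by a diagonalisation in the style of Post's simple sets [17].

**Theorem 4.** *There is a one-counter ∀PZ property $Q$, whose restriction to infinite traces is co-safety, for which the following holds in both domains. Every sound $\Sigma^1_2$ monitor gives no verdict on any extension of $a^nb$, for all but finitely many $n$. In particular, no sound $\Sigma^1_2$ monitor for $Q$ is persistently informative.*

*Proof.* Take $U$ from (F1). By (F2), there is a partial function $h$ with a $\Sigma^1_2$ graph such that $(n,h(e,n))\in U_e$ whenever $(n,k)\in U_e$ for some $k$. Define
$$g(n)=\max\bigl(\{0\}\cup\{h(e,n)+1\mid e\le n,\ h(e,n)\text{ is defined}\}\bigr).$$
Then $k<g(n)$ iff $h(e,n)=j$ for some $e\le n$ and $j\ge k$. So $g$ is lower-$\Sigma^1_2$, and we take $Q=Q_g$.

Let $(A,R)$ be a sound $\Sigma^1_2$ monitor. By Lemma 1, $R=\emptyset$. The relation
$$\{(n,k)\mid a^nb\,u\in A\text{ for some }u\in\mathrm{Act}^k\}$$
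is $\Sigma^1_2$, so it equals some $U_e$. Suppose that $n\ge e$ and that $A$ contains an extension of $a^nb$. Then $h(e,n)$ is defined, and $A$ contains some $a^nb\,u$ with $|u|=h(e,n)<g(n)$. This trace is not good by Lemma 1, which contradicts soundness. ∎

The lower bound cannot be raised within the analytical hierarchy.

**Proposition 2.** *Every context-free ∀PZ property has a sound, persistently informative $\Pi^1_2$ monitor.*

*Proof.* Take the maximal monitor. Its set of bad traces is decidable. A trace is good iff all its finite extensions are in the property and every infinite extension has an accepting run. This is a $\Pi^1_2$ condition. ∎

*Remark 2.* Over infinite traces, context-free safety and co-safety are thus far from dual. Safety properties have sound, violation-complete polynomial-time monitors. The co-safety property $Q\cap\mathrm{Act}^\omega$ has no sound, satisfaction-complete $\Sigma^1_2$ monitor, since such a monitor would be persistently informative. In Corollary 1, the finfinite semantics prevents this: a co-safety specification must list its good traces in its finite part.

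## 5 The Distance to a Verdict

Persistent informativeness promises a verdict without saying how soon it can arrive.

**Definition 3.** For a ∀PZ property $P$, let $\delta_P(s)$ be the least length of a word $u$ such that $su$ is good or bad.

For a regular property, $\delta_P$ is bounded by a constant, since the maximal monitor is finite-state. For context-free properties the situation is as follows.

**Theorem 5.** *Let $\mathrm{Act}=\{a,b,\sharp\}$.*

1. *If $P$ is a context-free safety property, then $\delta_P$ is bounded by a computable function. Conversely, for every computable $f:\mathbb N\to\mathbb N$, some context-free safety property has $\delta_P(a^nb)\ge f(n)$ for all $n$.*
2. *The functions $n\mapsto\delta_P(a^nb)$, for context-free ∀PZ properties $P$, are exactly the lower-$\Sigma^1_2$ functions.*

*Proof.* (1) For the upper bound, search for an extension on which the monitor of Theorem 2 gives a verdict.

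For the converse, take a machine that halts on every input $m$, after at least $\max\{f(0),\dots,f(m)\}$ steps. Write $V_m=\{v_m\}$ and let $W=\{v_m\,b\,a^m\mid m\in\mathbb N\}$. A word over $\{a,b\}$ lies outside $W$ iff it contains no $b$, or has the form $v\,b\,a^j$ with $v\notin V$, or has initial and final blocks of $a$'s of different lengths. So $\{a,b\}^*\setminus W$ is context-free.

Let $L$ contain the finite traces with no prefix in $a^*b$. Let it also contain
$$a^nb\,w_1\sharp\cdots w_j\sharp\,w\qquad(j\ge0,\ \ w_i,w\in\{a,b\}^*)$$
whenever there are numbers $c_0=n,c_1,\dots,c_j$ such that, for each $1\le i\le j$, either

- $w_i\notin W$ and $c_i=c_{i-1}$; or
- $w_i\in a^mb\,\{a,b\}^*\,b\,a^{m'}$ with $m\le c_{i-1}$ and $c_i=c_{i-1}-m+m'$.

The language $L$ is prefix-closed. It is context-free, because a pushdown automaton can keep $c_i$ at the bottom of its stack and check $w_i\notin W$ above it. Let $P=\mathrm{safe}(L)$.

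No extension $s$ of $a^nb$ is good. Indeed, the numbers $c_i$ for $s\sharp$ are at most $|s|$, so $s\,\sharp\,v_mb\,a^m\sharp\notin L$ for $m>|s|$.

Nor is $a^nb\,u$ bad when $|u|<f(n)$. Any block $v_mb\,a^m$ of $u$ then has $m<n$, so the constant sequence $c_i=n$ shows that $a^nb\,u\in L$. Hence $\delta_P(a^nb)\ge f(n)$.

(2) Lemma 1 realises every lower-$\Sigma^1_2$ function. Conversely, $k<\delta_P(a^nb)$ says that no $a^nb\,u$ with $|u|\le k$ is good or bad. This is a $\Sigma^1_2$ condition by the proof of Proposition 2. ∎

## 6 Computable Monitors in Other Settings

*Complete and maximal monitors.* Viswanathan and Kim [21] and Roşu [18] observe that detecting all violations of a safety property may be uncomputable. Their obstacle lies in the bad traces, which are decidable for every context-free property. Decker, Leucker and Thoma [8] construct anticipatory monitors for visibly context-free properties, where complementation is available. Theorem 2 requires neither complementation nor determinism.

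*Finite-state monitors and topology.* Diekert and Leucker [9] characterise ∀PZ over infinite traces by the nowhere density of the boundary. Camerlo and Dagnino [6] study the family of sets that are monitorable in this topological sense. The closest predecessor of Theorem 4 that we know of is due to Diekert, Muscholl and Walukiewicz [10]. They note that the ∀PZ property $\{a^nb^na\mid n\in\mathbb N\}\mathrm{Act}^\omega$ has no sound, persistently informative *finite-state* monitor. That property can be monitored with one counter, whereas Theorem 4 excludes all algorithms.

*Highly undecidable problems.* Finkel [11] proves that universality of Büchi one-counter automata is $\Pi^1_2$-complete. This limits maximal monitors, but it does not yield Theorem 4. Each language in his reduction contains all traces in which a fixed coding error occurs, so it has a finite-state persistently informative monitor.

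Our proof of Theorem 3 shares with Finkel's the method of accepting all incorrect encodings. It also uses Skrzypczak's technique [20] for following a descending chain with one counter. We combine these with restarts and unique certificates, in order to constrain every sound monitor for one fixed property.

## 7 Conclusion

For context-free properties, the two uses of maximality at the persistently informative level of [1] come apart. The inclusion of partial monitorability in that level holds with polynomial-time monitors. The identification of that level with ∀PZ fails even for $\Sigma^1_2$ monitors. A proof that a context-free specification is Pnueli–Zaks monitorable therefore does not show that any algorithm can monitor it persistently.

Our counterexample relies on an ambiguous automaton. We leave open whether every ∀PZ property given by unambiguous pushdown automata has a sound, persistently informative computable monitor.

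## A Proofs for Section 3: Marking a Grammar

Call a prefix-closed set $Z\subseteq\mathrm{Act}^*$ *nowhere dense* if it contains no set $u\mathrm{Act}^*$. Equivalently, every word has an extension outside $Z$. All further extensions then stay outside $Z$, so a finite union of nowhere dense sets is nowhere dense.

The first lemma is in the spirit of the Kuratowski–Ulam theorem. For $J\subseteq(\mathrm{Act}^*)^N$ and $1\le j\le N$, define the *fibres*
$$J[y_1,\dots,y_{j-1}]=\mathrm{Pref}\{y_j\mid(y_1,\dots,y_N)\in J\text{ for some }y_{j+1},\dots,y_N\}.$$

**Lemma 2.** *If all fibres of $J$ are nowhere dense, then so is $\mathrm{Pref}\{y_1\cdots y_N\mid(y_1,\dots,y_N)\in J\}$.*

*Proof.* We show by induction on $j$ that $Z_j=\mathrm{Pref}\{y_1\cdots y_j\mid(y_1,\dots,y_N)\in J\}$ is nowhere dense. This is clear for $Z_0\subseteq\{\varepsilon\}$.

For the inductive step, extend a given word to some $v\notin Z_{j-1}$. Suppose that an extension of $v$ is a prefix of $y_1\cdots y_j$, for a tuple in $J$. Then $y_1\cdots y_{j-1}$ is a prefix of $v$, and the extension belongs to
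$$y_1\cdots y_{j-1}\cdot J[y_1,\dots,y_{j-1}].$$
Only finitely many tuples $(y_1,\dots,y_{j-1})$ concatenate to a prefix of $v$. For each of them in turn, extend the current word so that it leaves the displayed set. Fibres are prefix-closed, so later extensions do not re-enter that set. The resulting word is outside $Z_j$. ∎

Fix a grammar $G$ as in Definition 1.

**Definition 4.** A *piece* is a derivation in which at most one child position is left open. Its yield is a tuple of words over actions and the variables of the open position, if there is one. Write this tuple as one string, with commas between its components. The commas and variables split the string into possibly empty words $w_1,\dots,w_k\in\mathrm{Act}^*$, the *segments* of the piece.

The *type* of the piece consists of its root nonterminal, its open nonterminal if any, and its sequence of commas and variables. We write $J_\theta$ for the set of segment tuples of pieces of type $\theta$.

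Each variable of the open position occurs exactly once in the yield, and these variables occur in order. Hence there are finitely many types, and every piece can be contracted to a single rule that obeys Definition 1.

**Lemma 3 (Exchange).** *Single out some disjoint pieces in a derivation from the start symbol. Its yield is the concatenation of a list of items, namely the segments of these pieces and the individual actions contributed by the other nodes. Each segment is listed once, and the segments of each piece are listed in order.*

*The arrangement of the list depends only on the other nodes, the types of the pieces, and how these are attached to each other. Replacing pieces by pieces of the same types therefore changes only the values of their segments.*

*Proof.* Contract each piece to one rule, and replace its segments by fresh letters. Up to the names of these letters, the rule depends only on the type of the piece. No rule drops, copies or reorders the components of a child. The final yield therefore contains each fresh letter once, with the letters of each piece in order. Substituting segments for fresh letters commutes with the computation of the yield. ∎

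**Proof of Theorem 1.** Let $G$ generate $L$.

*The construction.* Consider triples $(\theta,e,h)$, where $\theta$ is a type with $k$ segments and $0\le e<h\le k$. Call such a triple *usable* if there are words $w_1,\dots,w_{h-1},u$ with
$$w_1=\dots=w_e=\varepsilon\qquad\text{and}\qquad u\mathrm{Act}^*\subseteq J_\theta[w_1,\dots,w_{h-1}].\tag{1}$$

For each usable triple, fix such words. Fix also a piece of type $\theta$ whose first segments are $w_1,\dots,w_{h-1}$ and whose $h$-th segment begins with $u$. Contract this piece to a rule, and insert a new letter $\checkmark$ directly after that occurrence of $u$.

Let $G^\checkmark$ be $G$ together with these finitely many rules. It has the same dimension as $G$. Define
$$A=\{xr\mid x,r\in\mathrm{Act}^*\text{ and }G^\checkmark\text{ generates a word that begins with }x\checkmark\}.$$
This set is extension-closed. It is the image of the language of $G^\checkmark$ under a rational transduction, so it has dimension at most $d$.

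*The set $A$ is contained in $L$.* Take a derivation in $G^\checkmark$ whose yield begins with $x\checkmark$, where $x\in\mathrm{Act}^*$. Expand every new rule into its original, unmarked piece. This gives a derivation in $G$.

Single out the piece that supplied the first $\checkmark$, and take its data from (1). By Lemma 3,
$$x=z_0w_1z_1\cdots w_{h-1}z_{h-1}u,$$
where the words $z_i$ are unaffected by exchanging that piece.

Let $r\in\mathrm{Act}^*$. By (1), some piece of the same type has the same first $h-1$ segments and an $h$-th segment that begins with $ur$. After the exchange, the yield begins with $xr$. Since $L$ is prefix-closed, $xr\in L$.

*The set $A$ contains the required extensions.* Suppose that $s\mathrm{Act}^*\subseteq L$. For each $r\in\mathrm{Act}^*$, choose a derivation of $sr$. Select its root, the nodes that contribute an action of the prefix $s$, and all lowest common ancestors of these nodes. The selected set is closed under lowest common ancestors and has at most $2|s|+1$ elements.

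Each connected component of unselected nodes is a piece. Indeed, if two selected nodes had their parents in one component, their lowest common ancestor would lie in that component too.

Apply Lemma 3 to these pieces. Cut the list of items directly after the last action of $s$, or at the start if $s=\varepsilon$. All segments before the cut are empty, since every action of $s$ comes from a selected node.

The *outline* of the derivation records the selected nodes with their rules, the types of the pieces, how all these are attached, and the position of the cut. Every piece hangs from a selected node, so only finitely many outlines occur for the fixed trace $s$.

Consider an outline $O$ that occurs. Replace its pieces, independently, by arbitrary pieces of the same types whose segments before the cut are empty. Let $J_O$ be the set of tuples of values that the items after the cut can then take.

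Every $r\in\mathrm{Act}^*$ is the concatenation of a tuple in some $J_O$. The set $\mathrm{Act}^*$ is not a finite union of nowhere dense sets. By Lemma 2, some fibre $J_O[y_1,\dots,y_{j-1}]$ therefore contains a set $u\mathrm{Act}^*$.

The $j$-th item after the cut cannot be a fixed action, since its fibre would then be finite. So it is the $h$-th segment of a piece, of some type $\theta$, that has $e<h$ segments before the cut. The first $e$ segments of that piece are empty, and the following $h-1-e$ are fixed by $y_1,\dots,y_{j-1}$. Call these $h-1$ words $w_1,\dots,w_{h-1}$. Then
$$u\mathrm{Act}^*\subseteq J_O[y_1,\dots,y_{j-1}]\subseteq J_\theta[w_1,\dots,w_{h-1}],$$
so $(\theta,e,h)$ is usable.

Finally, take one of the chosen derivations with outline $O$. Replace the piece in question by the rule of $G^\checkmark$ for $(\theta,e,h)$. The words fixed for that rule may differ from those just found, but its first $e$ segments are also empty. The items before the cut therefore still spell $s$, and the marker lies after the cut. The yield begins with $sx\checkmark$ for some $x\in\mathrm{Act}^*$, so $sx\in A$. ∎

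## B Proofs for Section 4: Certificates and Their Flaws

We first describe how one counter can refute a claim that a linear order is a well-order. The construction is Skrzypczak's [20], adapted from the infix order on the binary tree to an arbitrary order on $\mathbb N$.

Let $\sqsubset$ be a linear order on $\mathbb N$ with greatest element $0$. The symbol $\le$ keeps its numerical meaning. For $x\le i$, let
$$v_i(x)=i!\cdot|\{z\le i\mid z\sqsubset x\}|.$$

The infinite word $E(\sqsubset)$ consists of *rounds* $0,1,2,\dots$, each closed by a separator. Round $i$ lists, in lexicographic order, one *offer* for each pair $(x,y)$ with $x\le i$, $y\le i+1$ and $y\sqsubseteq x$. This offer is the word
$$\mathsf{dec}^{\,v_i(x)}\ \mathsf{inc}^{\,v_{i+1}(y)}\ \tau,$$
where $\tau=\mathsf{down}$ if $y\sqsubset x$, and $\tau=\mathsf{stay}$ if $y=x$.

A *play* picks one offer in each round and executes its decrements and increments on a counter. The counter starts at $0$ and may not become negative. The play is *winning* if infinitely many of its offers end in $\mathsf{down}$.

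**Lemma 4.** *The word $E(\sqsubset)$ admits a winning play iff $\sqsubset$ is not a well-order.*

*Proof.* Let $c_i$ be the counter value before round $i$. Let $y_0=0$, and let $y_{i+1}$ be the second component of the pair picked in round $i$. We claim that
$$v_i(y_i)\le c_i<v_i(y_i)+i!.\tag{2}$$
This holds for $i=0$. Given (2), we have $c_i<(i+1)!$, since $v_i(y_i)\le i\cdot i!$. The value left after the decrements of round $i$ is thus in $[0,(i+1)!)$. Adding $v_{i+1}(y_{i+1})$ gives (2) for $i+1$.

All values $v_i(x)$ are multiples of $i!$. By (2), the offer for $(x,y)$ can therefore be executed in round $i$ exactly when $x\sqsubseteq y_i$. Consequently $y_{i+1}\sqsubseteq y_i$, and the inequality is strict whenever the offer ends in $\mathsf{down}$. A winning play thus gives an infinite descending chain.

Conversely, suppose that there is an infinite descending chain. Since $0$ is greatest, we may write it as $0=z_0\sqsupset z_1\sqsupset\cdots$. When $y_i=z_j$, pick $(z_j,z_{j+1})$ if $z_{j+1}\le i+1$, and pick $(z_j,z_j)$ otherwise. These offers can be executed, and every step of the chain is eventually taken. ∎

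**Proof of Theorem 3.** By (F2), there is a $\Pi^1_1$ set $S$ such that $(s,\alpha)\in S$ holds for exactly one $\alpha=\alpha_s$ if $s\in T$, and for no $\alpha$ otherwise. Take the orders $\sqsubset_{s,\alpha}$ from (F3).

*The certificates.* We extend register machines with an instruction that chooses nondeterministically between two locations. We also let each location print at most one fixed symbol. Since register machines are Turing complete [14], there is a machine $M$ that starts with empty registers, never halts, and works in two phases.

- It guesses a word $s\in\mathrm{Act}^*$, storing and printing its actions one at a time. When it chooses to end the word, it prints $\dashv$.
- It then prints $E(\sqsubset_{s,\alpha})$, guessing and storing the successive bits of $\alpha$ as it needs them.

The machine makes no other choices. Each pair $(s,\alpha)$ thus determines one run, with output $s\dashv E(\sqsubset_{s,\alpha})$. Every remaining run stays in the first phase and prints a word in $\mathrm{Act}^\omega$.

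Let $t_{s,\alpha}\in\{a,b\}^\omega$ be the concatenation of the configuration codes along the run for $(s,\alpha)$. For $s\in T$, put $t_s=t_{s,\alpha_s}$.

*The automaton.* It accepts all finite traces, and all infinite traces with no $\sharp$ or with infinitely many. Every other trace has a unique form $s\sharp t$ with $t\in\{a,b\}^\omega$. The automaton guesses which $\sharp$ is last, and blocks if it later meets another. At the outset it also chooses one of four flaws to verify.

1. *A flaw in the control.* The word $t$ is not a sequence of configuration codes that starts with the initial configuration and in which each location is a legal successor of the preceding configuration. Legality depends only on the preceding location and on which registers are zero. This condition is therefore ω-regular.

2. *A flaw in a register.* In two consecutive configurations, some register does not change as the instruction prescribes. The automaton guesses the place, loads the old value into its counter and compares it with the new one. The prescribed difference lies in $\{-1,0,1\}$ and is known to the finite control.

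3. *A flaw in the copy of $s$.* For some $i\le|s|+1$, the $i$-th symbol printed along $t$ differs from the $i$-th symbol of $s\dashv$. The automaton counts the first $i-1$ actions and remembers the next one, reading the last $\sharp$ as $\dashv$. Along $t$, it uses the counter to skip $i-1$ printed symbols, and then compares.

4. *A flaw in the order.* The symbols printed after $\dashv$ admit a winning play. The automaton picks one offer per round and executes it on its counter. It visits a Büchi state whenever a picked offer ends in $\mathsf{down}$.

In the last two cases, the finite control reads each printed symbol off the location of the current configuration. In cases 2 and 3, the automaton enters an accepting loop on $\{a,b\}$ once it has found the flaw. Each case needs at most one counter, and hence so does their union. The behaviour of cases 2–4 on words with flaw 1 is irrelevant, since those words are accepted anyway.

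*Correctness.* Suppose that $s\sharp t$ is not accepted. As flaws 1 and 2 are absent, $t$ codes a run of $M$. Every run prints infinitely many symbols, so the absence of flaw 3 means that the output begins with $s\dashv$. Hence $t=t_{s,\alpha}$ for some $\alpha$. As flaw 4 is absent, Lemma 4 shows that $\sqsubset_{s,\alpha}$ is a well-order. Therefore $(s,\alpha)\in S$, which gives $s\in T$ and $t=t_s$.

Conversely, for $s\in T$ the trace $s\sharp t_s$ has none of the four flaws. The automaton thus accepts exactly $P_T$. ∎
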